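# Diffuse Minimizers of the Convex Mumford-Shah Relaxation and the Failure of Thresholding at Fine Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex approach to the Mumford-Shah functional solves a lifted problem and returns the 0.5-isosurface of the solution. We ask what this procedure computes on a smoothly shaded image. We answer the question for the continuous problem, as the smoothing length $\varepsilon$ tends to zero with the gradient limit of the model fixed. Where the image is steeper than the gradient limit and its gradient lines are curved, every relaxed minimizer approaches one explicit diffuse profile. For a generic smooth image it follows that the 0.5-isosurface equals the input up to $o(\varepsilon)$ in $L^1$, and that its energy is asymptotically no lower than that of the input itself. For a small gradient limit, this exceeds the minimum by an arbitrarily large factor. The relaxed minimum value is nevertheless asymptotically exact.

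## 1. Introduction

The model of Mumford and Shah [14] describes an image $f:\Omega\subset\mathbb R^2\to\mathbb R$ by a function $u\in SBV(\Omega)$, with jump set $S_u$, that minimizes

$$E(u)=\lambda\int_\Omega (u-f)^2dx+\int_\Omega|\nabla u|^2dx+\nu\,\mathcal H^1(S_u).\tag{1}$$

Pock, Cremers, Bischof and Chambolle [15] replace the subgraph of $u$ by a function $v:\Omega\times\mathbb R\to[0,1]$ and minimize a convex functional $\mathcal E(v)$. A binary minimizer solves (1). Since the coarea formula fails for $\mathcal E$, minimizers need not be binary, and their method extracts the 0.5-isosurface in either case. What do the non-binary minimizers look like, and how good is this isosurface?

### 1.1. Related Work

The relaxation comes from the calibration method of Alberti, Bouchitté and Dal Maso [1]. It is exact in one dimension [5, 3], and for certain regular data when $\nu$ is fixed and $\lambda$ is large [1, 13]. For regularizers that are convex in the gradient, thresholding yields global minimizers [16]. For partitioning problems, a randomized rounding loses at most a constant factor [12].

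The closest result is due to Carioni and Patrini [4]. For crack-tip boundary data and $\lambda=0$, they prove that the planar relaxation has a gap, using a competitor that is spread over an interval of gray values. Their theorem does not describe the relaxed minimizers or their level sets. We know of no earlier result that does so when the relaxation is not exact.

Blake and Zisserman [2] observed that the model breaks a ramp into steps once its slope exceeds a *gradient limit*. Gobbino and Picenni [8, 9] analyze such staircases for related functionals.

Two ideas from other areas inform our proof. Monodromy can prevent a measure-valued map from being a superposition of ordinary maps [11]. Also, a strong magnetic field forces the order parameter of a superconductor to vanish [7]. We use an $L^1$ form of the classical magnetic lower bound behind that effect.

### 1.2. Contribution

We consider smooth images and write

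$$\lambda=\varepsilon^{-2},\qquad \nu=\beta\varepsilon,\tag{2}$$

with $\beta>0$ fixed and $\varepsilon\to0$. Equivalently, the weights are fixed and the image is enlarged without changing its slopes. The gradient limit is $P_*=\sqrt{\beta/2}$.

Theorem 1 is a stability inequality. It determines, with a rate, the shape of all relaxed minimizers where $|\nabla f|>P_*$ and the gradient lines are curved. Theorem 2 determines their level sets for generic $f$. If $u_\varepsilon$ is the 0.5-isosurface of any relaxed minimizer, then

$$\liminf_{\varepsilon\to0}E(u_\varepsilon)\ \ge\ E(f)=\int_\Omega|\nabla f|^2dx,\qquad\text{whereas}\qquad \lim_{\varepsilon\to0}\,\big(\inf E\big)\le\int_\Omega\big(\tfrac34\beta|\nabla f|\big)^{2/3}dx .$$

All statements concern the continuous relaxation. We do not analyze a fixed pixel grid.

## 2. The Convex Relaxation in Rescaled Variables

Let $\Omega$ be a bounded Lipschitz domain and $f\in C^\infty(\overline\Omega)$. Consider measurable $v:\Omega\times\mathbb R\to[0,1]$ with limits $1$ at $t=-\infty$ and $0$ at $t=+\infty$. The relaxed energy is

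$$\mathcal E(v)=\sup_{\varphi\in K}\int_{\Omega\times\mathbb R}\varphi\cdot Dv ,\tag{3}$$

where $K$ consists of the smooth compactly supported fields $\varphi=(\varphi^x,\varphi^t)$ that satisfy, everywhere,

$$\varphi^t\ge\tfrac14|\varphi^x|^2-\lambda(t-f)^2,\qquad\Big|\int_{t_1}^{t_2}\varphi^x(x,t)\,dt\Big|\le\nu .$$

From [1] we use only the inequality $\mathcal E(\mathbf 1_u)\le E(u)$, where $\mathbf 1_u$ is the characteristic function of $\{t<u(x)\}$. We set $E=+\infty$ outside $SBV(\Omega)$, and write $E^*_\varepsilon=\inf E$ and $\mathcal E^*_\varepsilon=\inf\mathcal E$.

If $\mathcal E(v)<\infty$, testing with $\varphi^x=0$ and $\varphi^t\ge0$ shows that $v$ is nonincreasing in $t$. Hence there are probability measures $\mu_x$ on $\mathbb R$ with

$$v(x,f(x)+\varepsilon\tau)=\mu_x\big((\tau,\infty)\big).\tag{4}$$

We always use this representative of $v$, and we put $\mu=dx\otimes\mu_x$.

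Call $\Phi\in C^1(\Omega\times\mathbb R;\mathbb R^2)$ *admissible* if it is bounded together with its first derivatives, vanishes for $x$ outside a compact subset of $\Omega$, and satisfies $\operatorname{diam}\Phi(x,\mathbb R)\le\beta$ for all $x$. Below, div acts on $x$ at fixed $\tau$. For a smooth weight $\omega:\overline\Omega\to[0,1]$, define

$$L(\Phi)=\tau^2+\nabla f\cdot\Phi_\tau-\tfrac14|\Phi_\tau|^2,\qquad J^\mu_\omega(\Phi)=\int\big[\omega L(\Phi)-\varepsilon\operatorname{div}(\omega\Phi)\big]d\mu .\tag{5}$$

Let $\mathcal E(v;\omega)$ be the supremum of $J^\mu_\omega$ over admissible fields. If $\omega$ has compact support, a test field only needs to be defined near that support, since a cutoff in $x$ preserves the diameter bound.

**Lemma 1.** *For $v$ of the form (4) we have $\mathcal E(v)=\mathcal E(v;1)$. If finitely many weights satisfy $\sum_j\omega_j\le1$, then $\sum_j\mathcal E(v;\omega_j)\le\mathcal E(v)$.*

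*Proof.* Given $\varphi^x$, put $\Phi(x,\tau)=\varepsilon^{-1}\int_{-\infty}^{f(x)+\varepsilon\tau}\varphi^xdt$. The nonlocal constraint in $K$ becomes the diameter bound. Integration by parts gives

$$\int\varphi^x\cdot D_xv=\int(\nabla f\cdot\Phi_\tau-\varepsilon\operatorname{div}\Phi)\,d\mu ,$$

and the supremum of $\int\varphi^tD_tv$ over the allowed $\varphi^t$ is $\int(\tau^2-\frac14|\Phi_\tau|^2)d\mu$.

In this way we obtain all smooth admissible fields with compactly supported $\Phi_\tau$, up to a function of $x$, which does not affect $J_1^\mu$. The other admissible fields are reached by composing with smooth truncations of $\tau$ and mollifying. Both operations preserve the diameter bound.

If the $\Phi_j$ are admissible, so is $\Phi=\sum\omega_j\Phi_j$. As $L$ is concave and $L(0)\ge0$, we get $J_1^\mu(\Phi)\ge\sum J^\mu_{\omega_j}(\Phi_j)$. □

In particular $\int\tau^2d\mu\le\mathcal E(v)$. Minimizing sequences are therefore tight, and $\mathcal E^*_\varepsilon$ is attained by lower semicontinuity.

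## 3. Minimizers and Their Level Sets

### 3.1. Staircases on a Ramp

Take a one-dimensional ramp of slope $P$, with $\varepsilon=1$, and cut it at distances $2a$. On the piece $(-a,a)$, the optimal deviation from the ramp is $z(y)=-P\sinh y/\cosh a$. The energy per unit length is

$$\frac1{2a}\Big(\int_{-a}^a\big[z^2+(P+z')^2\big]dy+\beta\Big)=P^2\Big(1-\frac{\tanh a}a\Big)+\frac\beta{2a}.\tag{6}$$

Let $W(P)$ be the infimum of (6) over $a>0$. For $P\le P_*$ we have $W(P)=P^2$. For $P>P_*$, the infimum is attained at the unique solution $a=a(P)$ of

$$\tanh a-\frac a{\cosh^2a}=\frac\beta{2P^2}.\tag{7}$$

The left side has positive derivative and range $(0,1)$. Thus $a(P)$ is analytic and tends to $\infty$ as $P\downarrow P_*$. Put

$$b=P/\cosh a,\qquad h=P\tanh a=b\sinh a .$$

Then $b^2+h^2=P^2$, and (7) gives

$$W(P)=h^2<P^2,\qquad\int_{-h}^h2\big(P-\sqrt{b^2+\tau^2}\big)d\tau=2Ph-2ab^2=\beta .\tag{8}$$

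The function $W$ is continuous. Using $1-\tanh a/a\le a^2/3$ in (6), we also find

$$W(P)\le\big(\tfrac34\beta P\big)^{2/3}\qquad\text{for all }P\ge0.\tag{9}$$

### 3.2. The Shape of the Relaxed Minimizers

From now on $P=|\nabla f(x)|$ and $\xi=\nabla f/P$, so that $a,b,h,W$ are functions of $x$. Where $P>P_*$, let $\mu^0_x$ be the histogram of the deviation $z$:

$$d\mu^0_x=\frac{d\tau}{2a\sqrt{b^2+\tau^2}}\quad\text{on }[-h,h].\tag{10}$$

It is the image of Lebesgue measure on $(0,1)$ under

$$s\mapsto V(x,s)=b\sinh\big(a(1-2s)\big).$$

By (4) it corresponds to the profile

$$v^0_\varepsilon(x,t)=\frac12-\frac1{2a}\operatorname{arsinh}\frac{t-f(x)}{\varepsilon b},\quad\text{truncated to }[0,1].$$

Where $P\le P_*$ we set $V=0$.

The preferred staircase has wave vector $A/\varepsilon$, where $A=\xi/(2a)$. Define the open set

$$G=\{x\in\Omega:\ P>P_*,\ \operatorname{curl}A\ne0\}.$$

To interpret it, let $\kappa_f=D^2f(\nabla f,\nabla^\perp f)$. Up to sign, this is $P^3$ times the curvature of the gradient lines of $f$. We have $A=w(P)\nabla f$ with $w(P)=1/(2Pa(P))$, so $|\operatorname{curl}A|=|w'(P)\kappa_f|/P$.

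The function $w$ is positive and analytic, and it tends to $0$ at $P_*$. Hence $w'$ has at most countably many zeros. Where $\kappa_f\ne0$ we have $\nabla P\neq 0$, so the level sets of $P$ are null there. Therefore

$$G=\{P>P_*,\ \kappa_f\ne0\}\quad\text{up to a null set.}\tag{11}$$

**Theorem 1.** *Let $f\in C^\infty(\overline\Omega)$, let $\beta>0$, and let $Z\subset G$ be compact. There are $C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and every $v$ of finite energy,*

$$\int_Z\sup_t|v(x,t)-v^0_\varepsilon(x,t)|\,dx\le C\Big(\varepsilon+\frac{\mathcal E(v)-\mathcal E^*_\varepsilon}\varepsilon\Big)^{1/3}.\tag{12}$$

*In particular, the left side is at most $C\varepsilon^{1/3}$ for every minimizer.*

We prove this in Appendix A. Informally, the phase of a good staircase should have gradient $A/\varepsilon$, which is impossible when $\operatorname{curl}A\ne0$. A relaxed solution escapes the conflict by using all phases with equal weight.

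For binary $v$, the integrand in (12) is at least $1/2$. So if $G\neq\emptyset$, there is $c>0$ with $E^*_\varepsilon-\mathcal E^*_\varepsilon\ge c\varepsilon$ for all small $\varepsilon$.

### 3.3. Thresholding

**Theorem 2.** *Let $\beta>0$, and let $f\in C^\infty(\overline\Omega)$ satisfy*

$$\kappa_f\ne0\quad\text{a.e. in }\Omega .\tag{H}$$

*Suppose that $\mathcal E(v_\varepsilon)\le\mathcal E^*_\varepsilon+o(\varepsilon)$. Fix $s\in(0,1)$ and let $u^s_\varepsilon(x)=\sup\{t:v_\varepsilon(x,t)>s\}$. Then, as $\varepsilon\to0$:*

*(a) Both $E_\varepsilon^*$ and $\mathcal E_\varepsilon^*$ converge to $\int_\Omega W(|\nabla f|)\,dx$.*

*(b) $(u^s_\varepsilon-f)/\varepsilon\to V(\cdot,s)$ in $L^1(\Omega)$. In particular, $\|u_\varepsilon^{1/2}-f\|_{L^1}=o(\varepsilon)$.*

*(c) $\liminf E(u^s_\varepsilon)\ge\int_\Omega\big(|\nabla f|^2+V(x,s)^2\big)dx\ge E(f)$.*

*Proof.* (a) Extend $f$ smoothly and cover $\Omega$ by grid squares $Q$ of side $\ell$. Freeze $P$ and $\xi$ at one point of each square. On $Q$, put $u=f+\varepsilon z_Q(\xi_Q\cdot x/\varepsilon)$, where $z_Q$ is the periodic extension of the optimal deviation $z$. If $P_Q\le P_*$, put $u=f$ instead.

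By (6), the energy in $Q$ is at most $|Q|(W(P_Q)+C\ell)+o(1)$. Jumps along the grid cost $O(\varepsilon/\ell)$. Letting $\varepsilon\to0$ and then $\ell\to0$ gives $\limsup E^*_\varepsilon\le\int W$. Recall also that $\mathcal E^*_\varepsilon\le E^*_\varepsilon$.

For the lower bound, freeze the coefficients at a point $y$ and let

$$\Phi^y(\tau)=\xi\int_0^\tau2q^y,\qquad q^y=\begin{cases}\big(P-\sqrt{b^2+\tau^2}\big)_+&\text{if }P>P_*,\\[2pt] \big(P-(P/P_*)^2|\tau|\big)_+&\text{if }P\le P_*,\end{cases}\tag{13}$$

with $\Phi^y=0$ if $P=0$. The diameter of $\Phi^y$ is at most $\beta$, by (8) in the first case and by direct integration in the second. At $x=y$ we have

$$L(\Phi^y)=\tau^2+P^2-(P-q^y)^2\ge W+\sigma\tau^2,\qquad\sigma=\big(1-(P/P_*)^4\big)_+ .$$

Since $\Phi_\tau^y$ is bounded, for any $\delta>0$ this inequality holds near $y$ up to an error $\delta(1+\tau^2)$.

Let $\mu_\varepsilon$ represent $v_\varepsilon$. Split a cutoff $\omega\in C_c^\infty(\Omega;[0,1])$ into finitely many weights with small supports, and test each with a field (13). Lemma 1 and the bound $\int\tau^2d\mu_\varepsilon\le\mathcal E(v_\varepsilon)\le C$ give

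$$\mathcal E(v_\varepsilon)\ge\int\omega W\,dx+\int\omega\sigma\tau^2d\mu_\varepsilon-C\delta-C_{\omega,\delta}\,\varepsilon .$$

Let $\varepsilon\to0$, then $\delta\to0$, then $\omega\uparrow1$. This proves (a). It also shows that

$$\int_{Z\times\mathbb R}\tau^2d\mu_\varepsilon\to0\quad\text{for compact }Z\subset\Omega\cap\{P<P_*\}.\tag{14}$$

(b) The function $\tau_\varepsilon=(u^s_\varepsilon-f)/\varepsilon$ is a quantile of $\mu_{\varepsilon,x}$, so

$$\min(s,1-s)\,\tau_\varepsilon(x)^2\le\int\tau^2d\mu_{\varepsilon,x}.$$

Hence $\tau_\varepsilon$ is bounded in $L^2(\Omega)$. By (14), it tends to $0$ in measure on $\{P<P_*\}$.

Now let $x\in G$. If $\sup_t|v_\varepsilon-v^0_\varepsilon|<\delta<\min(s,1-s)$ at $x$, then $V(x,s+\delta)\le\tau_\varepsilon(x)\le V(x,s-\delta)$. By Theorem 1, $\tau_\varepsilon\to V(\cdot,s)$ in measure on $G$.

By (H), the set $\{P=P_*\}$ is null. By (11), the two sets just treated then cover almost all of $\Omega$. Convergence in measure and the $L^2$ bound give (b).

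(c) Let $\omega\in C_c^\infty(\Omega\setminus\{P=P_*\};[0,1])$. Put $g(\tau)=c\tanh(\tau/c)$ with $c=\beta/(4\max P)$. The field

$$\Phi(x,\tau)=2g\big(\tau-V(x,s)\big)\nabla f(x)$$

is smooth near the support of $\omega$ and has diameter at most $\beta$. Moreover

$$L(\Phi)=\tau^2+P^2\big(2g'-g'^2\big)(\tau-V)\ge0,$$

and this equals $V^2+P^2$ at $\tau=V$. The subgraph of $u^s_\varepsilon$ corresponds to the Dirac masses at $\tau_\varepsilon(x)$, so Lemma 1 gives

$$E(u^s_\varepsilon)\ge\mathcal E(\mathbf 1_{u^s_\varepsilon})\ge\int\omega\,L(\Phi)(x,\tau_\varepsilon(x))\,dx-C_\omega\,\varepsilon .$$

Apply (b) and Fatou's lemma, and let $\omega$ increase to $1$ almost everywhere. □

Combining Theorem 2 with (9) gives the following.

**Corollary 3.** *Let $f\in C^\infty(\overline\Omega)$ satisfy (H), and let $R>1$. For every sufficiently small $\beta$ there is $\varepsilon_0>0$ with the following property. For $\varepsilon\le\varepsilon_0$, the 0.5-isosurface $u$ of every relaxed minimizer satisfies $E(u)\ge R\,E^*_\varepsilon$, although $E^*_\varepsilon\le(1+1/R)\,\mathcal E^*_\varepsilon$.*

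## 4. Examples

### 4.1. A Bilinear Image

Let $f=x_1x_2$ on the unit square. Then $\kappa_f=x_2^2-x_1^2$, so (H) holds, and $E(f)=2/3$. By (9) and Hölder's inequality,

$$\liminf_{\varepsilon\to0}\frac{E(u^{1/2}_\varepsilon)}{E^*_\varepsilon}\ge\Big(\frac8{9\beta}\Big)^{2/3}.$$

For $\beta=10^{-3}$, this factor exceeds $92$.

### 4.2. Generic Images

Condition (H) holds on a dense $G_\delta$ subset of $C^\infty(\overline\Omega)$. Indeed, the area of $\{\kappa_f=0\}$ is upper semicontinuous in $f$, so (H) defines a $G_\delta$ set. Moreover, $\kappa_{f+\delta x_1x_2}(x)$ is a cubic polynomial in $\delta$ with leading coefficient $x_2^2-x_1^2$. By Fubini's theorem, $f+\delta x_1x_2$ satisfies (H) for almost every $\delta$.

### 4.3. A Straight Ramp

The curvature assumption cannot be dropped. Let $f=Px_1$ on the unit square, with $P>P_*$, and let $1/(2a\varepsilon)$ be an integer. The staircase made of complete steps has energy $W-\varepsilon\beta$. Testing any $v$ with (13) gives

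$$\mathcal E(v)\ge W\int\omega\,dx-\frac{\varepsilon\beta}2\int|\partial_1\omega|\,dx,$$

which tends to $W-\varepsilon\beta$ for suitable $\omega\uparrow1$. So the staircase is a binary relaxed minimizer. In contrast, $Px_1+\delta x_1x_2$ satisfies (H) for every $\delta\ne0$.

## 5. Conclusion

At fine scales, on the steep parts of a generic smooth image, the convex relaxation computes the histogram of the locally optimal staircase. This histogram has asymptotically the right energy, but it does not locate the steps, and its median is the input image. Thresholding therefore suppresses staircasing, which may be welcome in practice. For the same reason, it admits no approximation guarantee for (1) that is uniform in the weights. We leave open whether the lower bound in Theorem 2(c) is attained by exact minimizers.

## Appendix A

*Proof of Theorem 1.* By a finite covering we may take $Z=\overline{B_1}$, where $B_1\Subset B_2\Subset B\Subset G$ are concentric discs. Constants $c,C>0$ depend only on $f$, $\beta$ and the discs, and $\varepsilon$ is small. Put

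$$\Delta=\mathcal E(v)-\mathcal E^*_\varepsilon,\qquad\theta=\varepsilon+\Delta/\varepsilon .$$

We assume $\Delta\le\varepsilon$, since otherwise (12) is trivial.

Fix $\chi\in C_c^\infty(B;[0,\frac12])$ with $\chi=\frac12$ on $B_2$ and $|\nabla\chi|^2\le C\chi$. Let $H=1+\max_{\overline B}h$, and let $\eta(\tau)$ be an even smooth cutoff equal to $1$ on $[-H,H]$. Finally, set

$$m(x)=\int(|\tau|-h)_+\,d\mu_x .$$

**Step 1: a reference field.** Choose $0<\gamma\le\beta/8$ with $(2P+\gamma)\gamma\le h$ on $\overline B$. Define

$$q=\begin{cases}P-\sqrt{b^2+\tau^2}&\text{if }|\tau|\le h,\\[2pt] -\gamma\big(1-\big||\tau|-h-1\big|\big)_+&\text{if }|\tau|\ge h,\end{cases}$$

and put

$$\phi=\int_0^\tau2q,\qquad\Phi^0=\phi\,\xi,\qquad r=P-q\ge b .$$

The function $q$ is continuous and piecewise smooth, with smooth interfaces $|\tau|=h,\,h+1,\,h+2$. Hence $\Phi^0$ is $C^1$ and piecewise smooth, with bounded derivatives. It is odd in $\tau$.

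By (8), $\phi(x,\pm h)=\pm\beta/2$. Since $q\ge(h^2-\tau^2)/(2P)$ on $[-h,h]$, integrating $q$ shows that

$$\beta/2\mp\phi(x,\tau)\ge c\min(1,|\tau\mp h|)^2\quad\text{for all }\tau .\tag{15}$$

In particular, $\Phi^0$ has diameter $\beta$.

We have $L(\Phi^0)=\tau^2+2Pq-q^2$, and $|q|\le\gamma\min(1,|\tau|-h)$ outside $[-h,h]$. The choice of $\gamma$ therefore gives

$$L(\Phi^0)=W\ \text{ for }|\tau|\le h,\qquad L(\Phi^0)\ge W+h\,(|\tau|-h)_+\ \text{ for all }\tau.\tag{16}$$

For every field $\Psi$,

$$L(\Phi^0+\Psi)=L(\Phi^0)+r\,\xi\cdot\Psi_\tau-\tfrac14|\Psi_\tau|^2 .\tag{17}$$

Define the local excess

$$X=\mathcal E(v;\chi)-\int\chi W\,dx+\varepsilon\int\operatorname{div}(\chi\Phi^0)\,d\mu .$$

It is the sum of the two nonnegative terms $\mathcal E(v;\chi)-J^\mu_\chi(\Phi^0)$ and $\int\chi(L(\Phi^0)-W)\,d\mu$. Thus

$$0\le\mathcal E(v;\chi)-J^\mu_\chi(\Phi^0)\le X,\qquad\int\chi m\,dx\le CX.\tag{18}$$

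**Step 2: comparison with the diffuse profile.** We claim that

$$X\le2\Delta+2\varepsilon\Big|\int\chi\operatorname{div}\Phi^0\,d\mu\Big|+C\varepsilon^2 .\tag{19}$$

Let $\mu^1_x$ be the uniform probability measure on $[-H,H]$. Let $\chi_1=\Lambda\varepsilon^2\tilde\chi$, where $\tilde\chi\in C_c^\infty(B;[0,1])$ equals $1$ on $\operatorname{supp}\chi$. The number $\Lambda\ge1$ is fixed below, and until then constants do not depend on it. For small $\varepsilon$ we have $\omega=1-\chi-\chi_1\ge0$. Let $\tilde v$ correspond to

$$\tilde\mu=\omega\mu+\chi\mu^0+\chi_1\mu^1 .$$

For any admissible $\Phi$, the product rule gives

$$\begin{aligned}J_1^{\tilde\mu}(\Phi)={}&J^\mu_\omega(\Phi)+J^{\mu^0}_\chi(\Phi)+J^{\mu^1}_{\chi_1}(\Phi)\\&+\varepsilon\int\nabla\chi\cdot\Phi\,d(\mu^0-\mu)+\varepsilon\int\nabla\chi_1\cdot\Phi\,d(\mu^1-\mu).\end{aligned}\tag{20}$$

The first term is at most $\mathcal E(v;\omega)$. By the diameter bound, the last term is at most $C\Lambda\varepsilon^3$. For the other terms, put $\Psi=\Phi-\Phi^0$ and $n_j(x)=(\int|\Psi_\tau|^2d\mu^j_x)^{1/2}$ for $j=0,1$.

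*Second term.* By (10), $r\,d\mu^0_x=d\tau/(2a)$ on $[-h,h]$. Hence

$$\int r\,\xi\cdot\Psi_\tau\,d\mu^0_x=\frac{\xi\cdot\big(\Phi(x,h)-\Phi(x,-h)\big)-\beta}{2a}\le0 .$$

Applying the divergence theorem to $x\mapsto\chi\,\Phi(x,V(x,s))$ gives

$$-\int\operatorname{div}(\chi\Phi)\,d\mu^0=\int_0^1\!\!\int\chi\,\Phi_\tau(x,V)\cdot\nabla_xV\,dx\,ds .$$

Here $\Phi^0_\tau$ contributes zero, because it is even in $\tau$ and $V(x,1-s)=-V(x,s)$. With (16) and (17) we obtain

$$J^{\mu^0}_\chi(\Phi)\le\int\chi\big(W-\tfrac14n_0^2+C\varepsilon n_0\big)dx\le\int\chi\big(W-\tfrac18n_0^2\big)dx+C\varepsilon^2 .$$

*Third term.* Since $\mu^1_x$ does not depend on $x$, the divergence integrates to zero. By (17),

$$J^{\mu^1}_{\chi_1}(\Phi)\le C\Lambda\varepsilon^2-\tfrac18\int\chi_1n_1^2\,dx .$$

*Fourth term.* By oddness, $\Phi^0$ contributes $-\varepsilon\int\nabla\chi\cdot\Phi^0d\mu$. To treat $\Psi$, let $T(y)=\mu_x(\{|\tau|>y\})$. Project $\mu_x$ first onto $[-H,H]$ and then onto $[-h,h]$. As $\Psi$ has diameter at most $2\beta$, this gives

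$$\Big|\int\Psi\,d(\mu_x^0-\mu_x)\Big|\le\int_{-h}^h|\Psi_\tau|\,d\tau+\int_{h<|\tau|<H}|\Psi_\tau|\,T(|\tau|)\,d\tau+2\beta\,T(H).$$

We have $T(H)^2\le\int_h^HT^2\le m$. So the right side is at most $C\big(n_0+(n_1+1)\sqrt m\big)$.

Multiply by $\varepsilon|\nabla\chi|\le C\varepsilon\sqrt\chi$ and use Young's inequality. Since $\chi_1=\Lambda\varepsilon^2$ on $\operatorname{supp}\chi$, the contribution of $\Psi$ is at most

$$\int\Big(\tfrac18\chi n_0^2+\tfrac18\chi_1n_1^2+\frac C\Lambda\chi m\Big)dx+C\Lambda\varepsilon^2 .$$

The terms with $n_0$ and $n_1$ now cancel in (20). Taking the supremum over $\Phi$ and using (18), we get

$$\mathcal E(\tilde v)\le\mathcal E(v;\omega)+\int\chi W\,dx-\varepsilon\int\nabla\chi\cdot\Phi^0d\mu+C\Lambda\varepsilon^2+\frac C\Lambda X .$$

On the other hand, Lemma 1 gives

$$\mathcal E(v;\chi)+\mathcal E(v;\omega)\le\mathcal E(v)\le\mathcal E(\tilde v)+\Delta .$$

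Cancel the finite quantity $\mathcal E(v;\omega)$, and fix $\Lambda$ so that $C/\Lambda\le\frac12$. This proves (19). In particular, $X\le C\varepsilon$ and $\mathcal E(v;\chi)\le C$.

**Step 3: perturbing the reference field.** Let $Y\in C^1(B\times\mathbb R;\mathbb R^2)$ be bounded with bounded derivatives, and suppose that $Y(x,h(x))=Y(x,-h(x))$. Write $\|Y\|=\sup(|Y|+|Y_\tau|)$ and

$$I(Y)=\int\big[\chi\,r\,\xi\cdot Y_\tau-\varepsilon\operatorname{div}(\chi Y)\big]d\mu .$$

We claim that

$$|I(Y)|\le C\|Y\|\sqrt X .\tag{21}$$

We may assume $\|Y\|\le1$. Fix $x$ and two values $\tau_1,\tau_2$, ordered so that $\phi(\tau_1)\ge\phi(\tau_2)$. Put

$$d=\min(1,|\tau_1-h|)+\min(1,|\tau_2+h|).$$

By (15), $|\Phi^0(\tau_1)-\Phi^0(\tau_2)|\le\beta-cd^2$. The condition on $Y$ gives $|Y(\tau_1)-Y(\tau_2)|\le2d$. So for every $\delta\in\mathbb R$, the field $\Phi^0+\delta Y$ has diameter at most $\beta(1+C\delta^2)$.

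Dividing this field by $1+C\delta^2$ makes it a valid test field. Since $J^\mu_\chi$ is concave and $J^\mu_\chi(0)\ge0$, we conclude with (17) that

$$J^\mu_\chi(\Phi^0)+\delta I(Y)-C\delta^2\le J^\mu_\chi(\Phi^0+\delta Y)\le(1+C\delta^2)\,\mathcal E(v;\chi).$$

By (18), $\delta I(Y)\le X+C\delta^2$ for all $\delta$. This proves (21).

**Step 4: improving the excess.** Apply (21) to

$$Y=\xi\int_0^\tau\frac{\eta\operatorname{div}\Phi^0}{r}\,d\tau' .$$

The integrand is continuous, piecewise smooth, odd and compactly supported in $\tau'$. Hence $Y$ is even in $\tau$ and meets the assumptions of Step 3.

We have $I(Y)=\int\chi\eta\operatorname{div}\Phi^0d\mu+O(\varepsilon)$. Removing $\eta$ costs at most $C\int\chi m\le CX$. Therefore

$$\Big|\int\chi\operatorname{div}\Phi^0d\mu\Big|\le C(\sqrt X+\varepsilon).$$

Inserting this into (19) yields

$$X\le C(\Delta+\varepsilon^2)=C\varepsilon\theta .\tag{22}$$

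**Step 5: Fourier coefficients of the phase.** Let $F(x,\tau)=\mu^0_x((-\infty,\tau])$, and let

$$S(x,\tau)=\frac12+\frac{\eta(\tau)}{2a}\operatorname{arsinh}\frac\tau b .$$

On $[-h,h]$ we have $S=F$ and $rS_\tau=1/(2a)$. By Lipschitz continuity,

$$|S-F|+\Big|rS_\tau-\frac1{2a}\Big|\le C(|\tau|-h)_+ .\tag{23}$$

For integers $k\ge1$, define

$$\psi_k(x)=\int e^{2\pi ikS(x,\tau)}\,d\mu_x(\tau).$$

Take $\zeta\in C_c^1(B_2;\mathbb C^2)$ with $|\zeta|\le1$, and let $Y=\operatorname{Re}(\zeta e^{2\pi ikS})$. Since $S(x,-h)=0$ and $S(x,h)=1$, Step 3 applies with $\|Y\|\le Ck$. By (18) and (21)–(23),

$$\Big|\operatorname{Re}\int\psi_k\,\big(2\pi ik\,A\cdot\zeta-\varepsilon\operatorname{div}\zeta\big)\,dx\Big|\le Ck\big(\sqrt X+X+\varepsilon\big)\le Ck\sqrt{\varepsilon\theta}.$$

The term $Ck\varepsilon$ comes from $\nabla_xS$. With $N=2\pi k/\varepsilon$, this says that $\nabla\psi_k+iNA\psi_k$ is a measure on $B_2$, and that

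$$|\nabla\psi_k+iNA\psi_k|(B_2)\le Ck\sqrt{\theta/\varepsilon}.\tag{24}$$

We now use the curl. Let $\psi$ be smooth, and let $Q_x=x+[0,\ell]^2$ with $\ell=(N\max_{\overline B}|\operatorname{curl}A|)^{-1/2}$. For $x\in B_1$ and small $\varepsilon$, these squares lie in a fixed compact subset of $B_2$, for all $k$. Differentiating $\psi\exp(iN\int A)$ along $\partial Q_x$ and applying Stokes' theorem gives

$$|\psi(x)|\,\Big|\exp\Big(iN\int_{Q_x}\operatorname{curl}A\Big)-1\Big|\le\int_{\partial Q_x}|\nabla\psi+iNA\psi|\,d\mathcal H^1 .$$

On $\overline B$, $\operatorname{curl}A$ has one sign and is bounded away from zero. So $N|\int_{Q_x}\operatorname{curl}A|$ lies in $[c,1]$. Integrating over $x\in B_1$, we obtain

$$\|\psi\|_{L^1(B_1)}\le CN^{-1/2}\,|\nabla\psi+iNA\psi|(B_2).$$

This extends to $\psi_k$ by mollification, because the commutator of the mollifier with multiplication by $A$ tends to zero in $L^1_{\rm loc}$. With (24) we conclude that

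$$\|\psi_k\|_{L^1(B_1)}\le C\sqrt{k\theta}\qquad\text{for all }k\ge1.\tag{25}$$

**Step 6: conclusion.** We use the Erdős–Turán inequality [6, 10]. For a probability measure $\varrho$ on $\mathbb R/\mathbb Z$ and every integer $M\ge1$,

$$\operatorname{disc}(\varrho):=\sup_{\text{arcs }\Gamma}\big|\varrho(\Gamma)-|\Gamma|\big|\le C\Big(\frac1M+\sum_{k=1}^M\frac{|\hat\varrho(k)|}k\Big).$$

Let $\varrho_x$ be the image of $\mu_x$ under $F(x,\cdot)$ modulo $1$. By (23),

$$|\hat\varrho_x(k)|\le|\psi_k(x)|+\min(2,Ckm(x))\le|\psi_k(x)|+C\sqrt{k\,m(x)} .$$

By (18), (22) and (25), the integral of the right side over $B_1$ is at most $C\sqrt{k\theta}$. Taking $M=\lceil\theta^{-1/3}\rceil$ gives

$$\int_{B_1}\operatorname{disc}(\varrho_x)\,dx\le C\big(M^{-1}+\sqrt{M\theta}\big)\le C\theta^{1/3}.$$

Finally, $\mu_x(\{|\tau|\ge h\})=\varrho_x(\{0\})\le\operatorname{disc}(\varrho_x)$, and $F(x,\cdot)$ is an increasing bijection from $(-h,h)$ onto $(0,1)$. Therefore

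$$\sup_t|v(x,t)-v^0_\varepsilon(x,t)|\le2\operatorname{disc}(\varrho_x),$$

and (12) follows. □
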